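\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb,enumerate}
\usepackage{a4wide}
\usepackage[colorlinks,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\NN}{\mathcal N}
\newcommand{\RR}{\mathcal R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Div}{div}

\begin{document}
\title{Neural networks recover the potential in the parabolic equation at the optimal rate without the curse of dimensionality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of a space-dependent potential in a parabolic equation from noisy final time data by physics-informed neural networks. Zhang and Zhang bounded the generalization error by the training errors, a quadrature term and $O(\delta^{1/3})$, where $\delta$ is the noise level, with constants whose dependence on the dimension $d$ is unspecified. We prove an a priori estimate in which this dependence is explicit. Suppose that the potential, the known inputs and the domain can be approximated by networks of polynomial size. Then, with network size and sample size polynomial in $d$ and $1/\delta$, every minimizer of a weighted empirical loss recovers an $H^s$ potential at the rate $\delta^{s/(s+2)}$ with high probability. Approximability of the state is proved rather than assumed, and the data are not mollified. On the unit ball the error is at most $C(B^{2/(s+2)}\delta^{s/(s+2)}+d^2\delta)$, where $B$ bounds the $H^s$ seminorm and $C$ is independent of $d$. A matching lower bound shows that this is optimal in $\delta$, $B$ and $d$ simultaneously.
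\end{abstract}

{\bf AMS subject classifications:} 35R30, 35K20, 65M32, 68T07.\\

{\bf Keywords:} inverse potential problem, deep neural networks, generalization error estimates, curse of dimensionality, optimal rates.

\section{Introduction.}
\subsection{Mathematical model.}

Let $\Omega\subset\R^d$ be a bounded domain which is convex or of class $C^2$, and put $\Omega_T=\Omega\times(0,T]$, $\partial\Omega_T=\partial\Omega\times(0,T]$. The state $u=u[q]$ solves
\begin{equation}\label{pde}
\begin{cases}
\begin{aligned}
(\partial_t-\Delta+q(x))u&=F &&\text{in }\Omega_T,\\
u&=b &&\text{on }\partial\Omega_T,\\
u(\cdot,0)&=u_0 &&\text{in }\Omega.
\end{aligned}
\end{cases}
\end{equation}
The inputs $F,b,u_0$ are known. The unknown $q$ lies in $\mathcal A=\{\psi\in L^\infty(\Omega):0\le\psi\le M\}$ and is to be found from a noisy version $\varphi^\delta$ of $\varphi:=u(\cdot,T)$, with
\begin{equation}\label{noise}
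\|\varphi^\delta-\varphi\|_{L^2(\Omega)}\le\delta .
\end{equation}
\emph{All Lebesgue and Sobolev norms are taken with respect to the uniform probability measure on the underlying set.} This makes different dimensions comparable. It also makes \eqref{noise} weaker than a uniform bound $\delta$ on the noise.

Zhang and Zhang \cite{ZZ} represent $u$ and $q$ by two networks and train them on Sobolev norms of the residuals, after mollifying the data. For uniformly bounded noise and Lipschitz $\varphi,\Delta\varphi$, their main result \cite[Theorem 4.1]{ZZ} has the form
\begin{equation}\label{old}
\|q-q^*\|_{L^2(\Omega)}+\|u-u^*\|_{C([0,T];L^2(\Omega))}
\le C_\Omega\big(\text{training errors}+C_q^{1/2}N^{-\alpha/2}+O(\delta^{1/3})\big),
\end{equation}
where $N$ counts the training points. Their motivation is that networks can break the curse of dimensionality, but \eqref{old} does not decide whether this happens. The constant $C_\Omega$ is not quantified in $d$, the constant $C_q$ depends on the trained networks, and it is not shown that networks of a given size can make the training errors small.

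We settle these three points and improve the rate. Our main result is Theorem \ref{main}. On the unit ball it gives, with high probability and for every minimizer of a weighted empirical loss,
\begin{equation}\label{new}
\|q-q^*\|_{L^2(\Omega)}+\|u-u^*\|_{C([0,T];L^2(\Omega))}
\le C\big(B^{\frac2{s+2}}\delta^{\frac s{s+2}}+d^2\delta\big).
\end{equation}
Here $s\ge1$ is any integer, $\|\nabla^sq\|_{L^2(\Omega)}\le B$, and $C$ does not depend on $d$. The depth of the networks is fixed. Their width, their weights and $N$ are polynomial in $d$ and $1/\delta$, provided that $q$ and the inputs have network approximations of polynomial size. This holds, for instance, in Barron classes. Theorem \ref{lower} shows that no reconstruction method can improve either term of \eqref{new}. On the cube the estimate holds with additional polynomial factors in $d$, and on a general domain with explicit geometric factors.

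The loss in Theorem \ref{main} uses the raw data and contains no derivatives of the residuals. For the original loss of \cite{ZZ} we also make the dependence of $C_\Omega$ on the domain explicit, see Lemma \ref{residual}(c).

\subsection{Literature.}

Uniqueness and stability for final overdetermination under monotonicity conditions go back to Isakov \cite{Isakov} and to Prilepko and Kostin \cite{PK1,PK2}. The latter reduce the linear problem to an equation of the second kind and use positivity and compactness to show that its spectral radius is less than one. We start from the same equation, but need a quantitative bound for its inverse. Cristofol and Kawano \cite{CK} show that a final state does not determine the potential in general. Zhang, Zhang and Zhou \cite{ZZZ} obtain the rate $\delta^{1/3}$ for a finite element scheme with terminal data. Tikhonov regularization with distributed observations is analysed in \cite{CJZ,JLQZ}. In a fixed dimension, $s/(s+2)$ is the exponent that regularization theory predicts for a forward map gaining two derivatives \cite{EHN}.

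Mishra and Molinaro \cite{MM} derived generalization estimates for inverse problems from conditional stability, and \cite{ZLL,ZZ} follow this route for final time data. Ji, Jiang, Song and Yuan \cite{JJSY} add a Tikhonov penalty and prove stochastic convergence for potential identification; see also the surveys \cite{CJQZ,JWYZ}. Wang \cite{Wang} uses stability estimates for pairs that solve an elliptic equation only approximately to construct estimators computable in polynomial time. To our knowledge, none of these works gives bounds that are polynomial in $d$. The closest result in that direction is due to Lu and Math\'e \cite{LM}. They obtain dimension-independent exponents in spectral Barron spaces under an abstract link condition, which they verify for three linear problems on $\R^d$.

For forward problems, the construction of networks from Monte Carlo averages is due to Barron \cite{Barron} and, in combination with the Feynman--Kac formula, to Grohs, Hornung, Jentzen and von Wurstemberger \cite{GHJW}. De Ryck and Mishra \cite{DM} use it to bound residuals of $\tanh$ networks for Kolmogorov equations. Grohs and Herrmann \cite{GH} approximate the solution of a Dirichlet problem in $L^2$ by ReLU networks, and our Assumption \ref{A2} is modelled on their hypotheses. We combine the Monte Carlo idea with the classical penalization of a Dirichlet condition by a large potential. This controls the interior and boundary residuals together at fixed depth.

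\subsection{Outline.}

Section \ref{sec_pre} contains facts on networks and an interpolation inequality with explicit constants. Section \ref{sec_uni} proves uniqueness and stability. Section \ref{sec_main} defines the loss and proves Theorem \ref{main}. Section \ref{sec_opt} gives examples and the lower bound.

\section{Preliminaries.}\label{sec_pre}
\subsection{Neural network architecture.}

For an integer $K\ge1$ and $W\ge2$, let $\NN(K,W)$ be the set of scalar functions
\[
f(z)=A_{K+1}\,l_K\circ\cdots\circ l_1(z)+b_{K+1},\qquad l_k(y)=\tanh(A_ky+b_k),
\]
with $K$ hidden layers of width $\lfloor W\rfloor$ and all weights and biases in $[-W,W]$. The input dimension is always at most $W$. Narrower networks are included by adding zero weights. The chain rule and parallel stacking give the following two facts.
\begin{enumerate}
\item[(N1)] The partial derivatives of order at most $k$ of $f\in\NN(K,W)$ are bounded by $W^{c}$ on the whole space, where $c=c(K,k)$. At points with $|z|_\infty\le W$ they are $W^c$-Lipschitz functions of the parameters.
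\item[(N2)] If $f_1,\dots,f_n\in\NN(K,W)$ and $|a_i|,|y_i|\le A$ with $A\ge1$, then $\sum_ia_if_i(\cdot+y_i)\in\NN(K,(nAW)^c)$ with an absolute constant $c$.
\end{enumerate}
The next lemma is of a standard type, compare \cite{DLM}. We prove the form that we need.

\begin{lemma}\label{compose}
Fix $m,k,K$. Let $A\ge2$, and let $\Phi\in C^\infty(\R^m)$ have all derivatives of order at most $m+k+1$ bounded by $A(1+|y|)^2$. With $c=c(m,k,K)$ the following hold.
\begin{enumerate}[(a)]
\item There is $\tilde\Phi\in\NN(1,A^c)$ with $\|\Phi-\tilde\Phi\|_{C^k([-A,A]^m)}\le1/A$.
\item If $f_1,\dots,f_m\in\NN(K,A)$, there is $f\in\NN(K+1,A^c)$ with $\|f-\Phi(f_1,\dots,f_m)\|_{C^k}\le1/A$ on the whole space.
\end{enumerate}
\end{lemma}

\begin{proof}
Multiply $\Phi$ by a smooth cutoff which equals one on $[-A,A]^m$ and is supported in $(-2A,2A)^m$. Its Fourier coefficients on the larger cube are bounded by $A^c(1+|j|)^{-m-k-1}$. Hence, up to an error $1/(2A)$ in $C^k$, it is a sum of at most $A^c$ terms $a\cos(\omega\cdot y+\phi)$ with $|a|,|\omega|,|\phi|\le A^c$.

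It remains to approximate the cosine in $C^k$ to accuracy $A^{-c}$ on $[-A^c,A^c]$. The function $\psi(r)=\tanh(r+1)-\tanh(r-1)$ is even and decays exponentially together with its derivatives. Moreover
\[
\int_\R\psi(r-v)\cos v\,dv=\frac{2\pi\sin1}{\sinh(\pi/2)}\,\cos r .
\]
Truncate this integral to $|v|\le A^{c'}$ and replace it by a Riemann sum with step $A^{-c''}$, for large enough $c',c''$. This proves (a).

For (b), apply (a) with a large power of $A$ in place of $A$, put $f=\tilde\Phi(f_1,\dots,f_m)$, and use (N1) and the chain rule. The affine output layers of the $f_j$ merge with the hidden layer of $\tilde\Phi$.
\end{proof}

\subsection{Geometry and interpolation.}

We write $\|\cdot\|$ and $\ip\cdot\cdot$ for the norm and inner product of $L^2(\Omega)$. Tensors such as $\nabla^sf$ carry the Euclidean norm of their entries. The outer normal is $n$. Fix a vector field $X\in C^1(\overline\Omega;\R^d)$ and numbers $\beta,\sigma\ge1$ such that $X\cdot n\ge1$ a.e.\ on $\partial\Omega$ and, in $\Omega$,
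\[
|X|\le\beta,\qquad \Div X\le\sigma,\qquad 2\,e\cdot(DX)e-\Div X\le\sigma\quad\text{for all }|e|=1 .
\]
For a $C^2$ domain one can take an extension of $n$. If $\Omega$ is convex and $B(0,r)\subset\Omega\subset B(0,R)$, then $X=x/r$ gives $\beta=R/r$ and $\sigma=\max\{1,d/r\}$. In particular,
\begin{equation}\label{ballcube}
(\beta,\sigma)=(1,d)\ \text{ for the unit ball},\qquad(\beta,\sigma)=(\sqrt d,2d)\ \text{ for the unit cube}.
\end{equation}
Put $\ip fg_\partial=|\Omega|^{-1}\int_{\partial\Omega}fg\,dS$ and $|f|_\partial^2=\ip ff_\partial$. We apply the divergence theorem to $X$, to $|f|^2X$, and to the Rellich field $2(X\cdot\nabla z)\nabla z-|\nabla z|^2X$. For $f\in H^1(\Omega)$ and $z\in H^2(\Omega)\cap H_0^1(\Omega)$ this gives
\begin{equation}\label{trace}
|\partial\Omega|\le\sigma|\Omega|,\qquad
|f|_\partial^2\le\sigma\|f\|^2+2\beta\|f\|\|\nabla f\|,\qquad
|\partial_nz|_\partial^2\le2\beta\|\Delta z\|\|\nabla z\|+\sigma\|\nabla z\|^2 .
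\end{equation}
On a bounded convex or $C^2$ domain, the Dirichlet Laplacian $\Delta_D$ has domain $H^2\cap H^1_0$ \cite[Chapters 2 and 3]{Grisvard}. We denote the first eigenvalue of $-\Delta_D$ by $\lambda_1$.

For $\epsilon>0$ define
\[
E_\epsilon(f)^2=\min_{g\in H_0^1(\Omega)}\big(\|f-g\|^2+\epsilon^2\|\nabla g\|^2\big).
\]
Then $E_\epsilon$ is a norm and $E_\epsilon(f)\le\|f\|$. The minimizer is $g=(I-\epsilon^2\Delta_D)^{-1}f$. It satisfies $\|g\|\le\|f\|$, and it is bounded when $f$ is. From now on $s\ge1$ is a fixed integer and
\[
\gamma:=\beta^{2s}.
\]
The following lemma requires no boundary condition on $f$. Its proof avoids extension operators, so that the dependence on $d$ stays visible.

\begin{lemma}\label{interp}
Let $0<\vartheta\le1$, $\Lambda=48^s\gamma\vartheta^{-2}$ and $\Lambda\sigma\epsilon\le1$. Then
\[
E_\epsilon(f)\le2\vartheta\|f\|+(\Lambda\epsilon)^s\|\nabla^sf\|\qquad\text{for all }f\in H^s(\Omega).
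\]
\end{lemma}

\begin{proof}
\emph{Step 1.} We show that for scalar or tensor valued $f\in H^1$,
\begin{equation}\label{first}
E_\epsilon(f)\le\vartheta\|f\|+3\beta^2\vartheta^{-1}\epsilon\|\nabla f\|\qquad\text{whenever }2\beta\sigma\epsilon\le\vartheta^2 .
\end{equation}
Let $g$ be the minimizer and $E=E_\epsilon(f)$. Since $f-g=-\epsilon^2\Delta g$,
\[
E^2=\ip f{f-g}=\epsilon^2\ip{\nabla f}{\nabla g}-\epsilon^2\ip f{\partial_ng}_\partial .
\]
By \eqref{trace}, $|\partial_ng|^2_\partial\le(\beta+\sigma\epsilon)\epsilon^{-3}E^2\le2\beta\epsilon^{-3}E^2$. Thus $E\le\epsilon\|\nabla f\|+\sqrt{2\beta\epsilon}\,|f|_\partial$. Again by \eqref{trace},
\[
2\beta\epsilon|f|_\partial^2\le\vartheta^2\|f\|^2+4\beta^2\epsilon\|f\|\|\nabla f\|\le\big(\vartheta\|f\|+2\beta^2\vartheta^{-1}\epsilon\|\nabla f\|\big)^2,
\]
and \eqref{first} follows.

\emph{Step 2.} Put $D=48\beta^2$, $a_k=\|\nabla^kf\|$ and $r_k=a_{k+1}/a_k$, with $0/0=0$. We claim that
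\begin{equation}\label{ratio}
r_k\le D\max\{\sigma,r_{k+1}\},\qquad0\le k\le s-2 .
\end{equation}
Call the right side $1/\ell$. Inequality \eqref{first}, with $1/4$ and $\ell$ in place of $\vartheta$ and $\epsilon$, gives $E_\ell(\nabla^{k+1}f)\le a_{k+1}/2$. Let $G\in H_0^1$ be the corresponding minimizer. Extension by zero and Plancherel's theorem show that $\|\Div G\|\le\|\nabla G\|$. Therefore
\[
a_{k+1}^2=\ip{\nabla^{k+1}f}{\nabla^{k+1}f-G}-\ip{\nabla^kf}{\Div G}\le\tfrac12a_{k+1}\big(a_{k+1}+a_k/\ell\big),
\]
which gives \eqref{ratio}.

\emph{Step 3.} Note that $\Lambda=D^s\vartheta^{-2}$. If $D\epsilon r_0\le\vartheta^2$, then \eqref{first} gives $E_\epsilon(f)\le2\vartheta\|f\|$. Otherwise $r_0>\vartheta^2/(D\epsilon)\ge D^{s-1}\sigma$. Induction with \eqref{ratio} then yields $r_k\ge D^{-k}r_0>1/(\Lambda\epsilon)$ for $0\le k\le s-1$. Hence $E_\epsilon(f)\le a_0\le(\Lambda\epsilon)^sa_s$.
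\end{proof}

\section{Uniqueness and stability.}\label{sec_uni}
\subsection{Explicit stability of the inverse source problem.}

For $\bar q\in\mathcal A$ let $L=-\Delta_D+\bar q$. This operator is self-adjoint, $L\ge\lambda_1$, and $e^{-tL}$ preserves positivity. Given $h(x,t)$, the final state generated by the source $p(x)h(x,t)$ is
\[
Sp=\int_0^Te^{-(T-t)L}\big(p\,h(t)\big)\,dt .
\]
If $h,h_t\in L^\infty(\Omega_T)$ and $p\in L^2(\Omega)$, integration by parts shows that $Sp$ lies in the domain of $L$ and
\begin{equation}\label{second}
LSp=p\,h(T)-e^{-TL}\big(p\,h(0)\big)-\int_0^Te^{-(T-t)L}\big(p\,h_t(t)\big)\,dt .
\end{equation}
This is the equation of the second kind used in \cite{PK1,PK2}. We estimate its solution by a pointwise comparison.

\begin{lemma}\label{source}
Let $h,h_t\in L^\infty(\Omega_T)$, $h\ge0$ and $-\mu h\le h_t\le\kappa h$, where $\kappa\ge0$ and $0\le\mu<\lambda_1$. Then, for all $p\in L^2(\Omega)$,
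\[
\|p\,h(T)\|\le\Big(1+\frac{\kappa+\mu}{\lambda_1-\mu}\Big)\frac{\|LSp\|}{1-e^{-(\lambda_1-\mu)T}} .
\]
\end{lemma}

\begin{proof}
Put $L_\mu=L-\mu$ and $k(t)=e^{-\mu(T-t)}h(t)$. Then $0\le k_t\le(\kappa+\mu)k$ and $k(0)\le k(T)=h(T)$. The operator $S$ is unchanged when $(L,h)$ is replaced by $(L_\mu,k)$. So \eqref{second} gives
\[
L_\mu Sp=p\,h(T)-\mathcal Kp,\qquad
\mathcal Kp:=e^{-TL_\mu}\big(p\,k(0)\big)+\int_0^Te^{-(T-t)L_\mu}\big(p\,k_t(t)\big)\,dt .
\]
Let $w=L_\mu Sp$. Since $\mathcal K$ preserves positivity, $|\mathcal Kp|\le\mathcal K|p|$. Therefore, almost everywhere,
\[
L_\mu S|p|=|p|\,h(T)-\mathcal K|p|\le|w| .
\]
The operator $L_\mu^{-1}$ preserves positivity as well, so $S|p|\le L_\mu^{-1}|w|$. The bounds on $k$ give
\[
\mathcal K|p|\le e^{-TL_\mu}\big(|p|\,h(T)\big)+(\kappa+\mu)S|p| .
\]
Combining these three inequalities, we obtain
\[
|p|\,h(T)\le|w|+(\kappa+\mu)L_\mu^{-1}|w|+e^{-TL_\mu}\big(|p|\,h(T)\big).
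\]
Now take $L^2$ norms and use $L_\mu\ge\lambda_1-\mu$ and $\|w\|\le\|LSp\|$.
\end{proof}

Equality holds for $h=1$, $\bar q=0$, $\kappa=\mu=0$ and $p$ the first eigenfunction.

\subsection{Uniqueness and stability theorem.}

\begin{assumption}\label{A1}
We have $q\in\mathcal A$ and $u=u[q]\in W^{2,1}_2(\Omega_T)$. There are numbers $H\ge2$ and $\mu$ such that
\begin{itemize}
\item $M\le H$ and $H^{-1}\le T\le H$;
\item $H^{-1}\le u\le H$ and $|u_t|\le H$ in $\Omega_T$, and $|\Delta\varphi|\le H$ in $\Omega$;
\item $u_t+\mu u\ge0$ in $\Omega_T$, and $0\le\mu\le\lambda_1-H^{-1}$.
\end{itemize}
\end{assumption}

\emph{From now on $C,C_0,C_1$ denote constants of the form $H^{c}$, with $c$ depending only on $s$.} In particular they have no further dependence on $d$ or $\Omega$.

\begin{remark}
The proof of \eqref{old} in \cite{ZZ} uses that $u,u_t$ are bounded, $\inf u>0$, $u_t\ge0$ and $\Delta\varphi$ is Lipschitz. That setting therefore satisfies Assumption \ref{A1} with $\mu=0$. We also allow states that decrease in time. The third condition follows from the second as soon as $\lambda_1\ge H^2+1$, and on the unit cube $\lambda_1=\pi^2d$.
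\end{remark}

Let $\mathcal P_\epsilon$ be the orthogonal projection onto the span of the eigenfunctions of $L$ with eigenvalues at most $\epsilon^{-2}$.

\begin{theorem}\label{stab}
Let Assumption \ref{A1} hold, let $\bar q\in\mathcal A$, and define $S$ with $h=u$.
\begin{enumerate}[(a)]
\item We have $\|p\|\le C\|LSp\|$ for $p\in L^2(\Omega)$. In particular, $q$ is the only element of $\mathcal A$ with final state $\varphi$.
\item There is $C_0\ge H$ such that, for $0<\epsilon\le\epsilon_0:=(C_0\gamma\sigma)^{-1}$, $p\in L^\infty(\Omega)$ and $f\in H^s(\Omega)$,
\[
\|p\|\le C\big(\|\mathcal P_\epsilon LSp\|+\|p-f\|+(\gamma\epsilon)^s\|\nabla^sf\|\big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Since $|u_t|\le H^2u$, Lemma \ref{source} applies with $\kappa=H^2$ and with $\min\{\mu,H^2\}$ in place of $\mu$. Its constant is at most $(1+2H^3)/(1-e^{-H^{-2}})$, and $\varphi\ge H^{-1}$. This proves the estimate in (a). Uniqueness follows from $\varphi-u[\bar q](T)=S(\bar q-q)$.

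For (b), let $\epsilon\le1$ and apply $I-\mathcal P_\epsilon$ to \eqref{second}. The operator $(I-\mathcal P_\epsilon)e^{-tL}$ has norm at most $e^{-t/\epsilon^2}$, so the last two terms of \eqref{second} contribute at most $C\epsilon^2\|p\|$.

To treat the first term, let $g$ be the minimizer for $E_\epsilon(p)$. Since $g\in H_0^1\cap L^\infty$ and $\varphi\in H^1\cap L^\infty$, both $g\varphi$ and $g^2\varphi$ belong to $H^1_0$. Thus
\[
\|\nabla(g\varphi)\|^2=\|\varphi\nabla g\|^2+\ip{\nabla\varphi}{\nabla(g^2\varphi)}=\|\varphi\nabla g\|^2-\ip{\Delta\varphi}{g^2\varphi}\le H^2\big(\|\nabla g\|^2+\|p\|^2\big).
\]
It follows that
\[
\|(I-\mathcal P_\epsilon)(p\varphi)\|\le H\|p-g\|+\epsilon\|L^{1/2}(g\varphi)\|\le C\big(E_\epsilon(p)+\epsilon\|p\|\big).
\]
Together with (a) this gives, for some $C_1\ge H$,
\begin{equation}\label{absorb}
\|p\|\le C_1\big(\|\mathcal P_\epsilon LSp\|+E_\epsilon(p)+\epsilon\|p\|\big).
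\end{equation}
Take $\vartheta=1/(8C_1)$ and $C_0\ge48^s\vartheta^{-2}$. For $\epsilon\le\epsilon_0$, Lemma \ref{interp} yields
\[
E_\epsilon(p)\le\|p-f\|+E_\epsilon(f)\le3\|p-f\|+2\vartheta\|p\|+(C_0\gamma\epsilon)^s\|\nabla^sf\| .
\]
Since $C_1(2\vartheta+\epsilon)\le1/2$, the multiples of $\|p\|$ can be moved to the left side of \eqref{absorb}.
\end{proof}

We shall use that $\epsilon\le\epsilon_0$ implies $\beta\sigma\epsilon\le1$, $\gamma\epsilon\le1$ and $M\le\epsilon^{-2}$.

\section{Generalization error estimates.}\label{sec_main}
\subsection{Loss function and training errors.}

Let $\Pi(r)=\min\{M,\max\{0,r\}\}$. Given networks $u_\theta(x,t)$ and $q_\eta(x)$, the reconstruction is
\[
u^*=u_\theta,\qquad q^*=\Pi(q_\eta)\in\mathcal A .
\]
As in \cite{ZZ}, the generalization errors are
\[
\mathcal E_{G,q}=\|q-q^*\|,\qquad\mathcal E_{G,u}=\|u-u^*\|_{C([0,T];L^2(\Omega))}.
\]
We use four residuals:
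\begin{itemize}
\item the interior residual $\RR_{int}=(\partial_t-\Delta+q^*)u_\theta-F$ on $\Omega_T$;
\item the boundary residual $\RR_{sb}=u_\theta-b$ on $\partial\Omega_T$;
\item the initial residual $\RR_{tb}=u_\theta(\cdot,0)-u_0$ on $\Omega$;
\item the data residual $\RR_d=u_\theta(\cdot,T)-\varphi^\delta$ on $\Omega$.
\end{itemize}
The loss function is
\begin{equation}\label{loss}
\begin{aligned}
J_\epsilon(\theta,\eta)={}&\epsilon^{-4}\|\RR_d\|^2+\epsilon^{-2}\|\RR_{int}\|^2_{L^2(\Omega_T)}+\|\RR_{tb}\|^2+\epsilon^{-6}\|\RR_{sb}\|^2_{L^6(\partial\Omega_T)}\\
&+\|q_\eta-q^*\|^2+(\gamma\epsilon)^{2s}\|\nabla^sq_\eta\|^2 .
\end{aligned}
\end{equation}
The exponent $6$ on the boundary is used only to make the state error uniform in time.

Draw $N$ independent uniform points from each of $\Omega$, $\Omega_T$ and $\partial\Omega_T$. At the points $x_i\in\Omega$ we observe $y_i=\varphi^\delta(x_i)+\xi_i$. The $\xi_i$ are independent, identically distributed, centred, and independent of the points; they may be zero. The empirical loss $J^N_\epsilon$ is obtained from \eqref{loss} by replacing each of the six integrals by its sample mean, with $y_i$ in place of $\varphi^\delta(x_i)$. For example, its boundary term is $\epsilon^{-6}$ times the cube root of the sample mean of $\RR_{sb}^6$.

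We train over $(u_\theta,q_\eta)\in\NN(K+2,W)\times\NN(K,W)$ and define the excess training error
\[
\mathcal E_T(\theta,\eta)=\big(J_\epsilon^N(\theta,\eta)-\min J_\epsilon^N\big)^{1/2}.
\]
The minimum exists because the parameter set is compact. The quantity $\mathcal E_T$ vanishes at global minimizers, and it never exceeds the computable training error $J^N_\epsilon(\theta,\eta)^{1/2}$.

A small network can approximate $q$ only if $q$ has some structure. The next assumption expresses this. It makes no approximability requirement on $u$ or $\varphi$.

\begin{assumption}\label{A2}
There are an integer $K\ge1$ and numbers $\alpha,B\ge1$ and $P\ge\max\{d+1,H,\beta,\sigma,B\}$ with the following properties.
\begin{itemize}
\item $q\in H^s(\Omega)$, $\|\nabla^sq\|\le B$, $\Omega\subset[-P,P]^d$, and $|F|,|\varphi^\delta|,|\xi_i|\le P$.
\item There is a function $\rho$ on $\Omega'=\{x:\operatorname{dist}(x,\Omega)\le1\}$ with $\rho\le0$ in $\Omega$, such that every $x\in\partial\Omega$ has a unit vector $e_x$ with $\rho(x+y)\ge e_x\cdot y-P|y|^2$ for $|y|\le1$.
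\item For each $\tau\in(0,1)$ there are $\tilde q,\tilde F,\tilde g,\tilde\rho\in\NN(K,(P/\tau)^\alpha)$ such that $\|\nabla^s\tilde q\|\le2B$ and each of
\[
\|\tilde q-q\|,\quad\|\tilde F-F\|_{L^2(\Omega_T)},\quad\|\tilde g-b\|_{L^6(\partial\Omega_T)},\quad\|\tilde g(\cdot,0)-u_0\|,\quad\sup_{\Omega'}|\tilde\rho-\rho|
\]
is at most $\tau$.
\end{itemize}
\end{assumption}

The bound on $\varphi^\delta$ is no restriction, since truncating $\varphi^\delta$ to $[0,H]$ preserves \eqref{noise}. Examples are given in Section \ref{sec_ex}.

\subsection{Proofs of the estimates.}

\begin{theorem}\label{main}
Let Assumptions \ref{A1} and \ref{A2} and the noise bound \eqref{noise} hold, and let $\delta,\varpi\in(0,1)$. Put
\begin{equation}\label{eps}
\epsilon=\min\Big\{\epsilon_0,\ \big(\delta/(\gamma^sB)\big)^{\frac1{s+2}}\Big\}.
\end{equation}
There is an exponent $c$, depending only on $s,K,\alpha$, with the following property. If
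\[
W\ge(P/\delta)^c\qquad\text{and}\qquad N\ge W^c\log(2/\varpi),
\]
then, with probability at least $1-\varpi$, every $(u_\theta,q_\eta)\in\NN(K+2,W)\times\NN(K,W)$ satisfies
\begin{equation}\label{mainest}
\mathcal E_{G,q}+\mathcal E_{G,u}\le C\Big(\mathcal E_T(\theta,\eta)+B^{\frac2{s+2}}(\gamma^2\delta)^{\frac s{s+2}}+\sigma^2\gamma^2\delta\Big).
\end{equation}
The constant $C$ is a power of $H$ whose exponent depends only on $s$.
\end{theorem}

By \eqref{ballcube} we have $\gamma=1$ and $\sigma=d$ on the unit ball, which gives \eqref{new}. On the unit cube, $\gamma=d^s$ and $\sigma=2d$.

The proof needs two lemmas. The first bounds the errors by the residuals. It does not use that $u_\theta$ and $q_\eta$ are networks.

\begin{lemma}\label{residual}
Let Assumption \ref{A1} hold, and let $u_\theta\in W_2^{2,1}(\Omega_T)$ and $q_\eta\in L^2(\Omega)$. Each of the following estimates holds whenever its right side is finite.
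\begin{enumerate}[(a)]
\item $\mathcal E_{G,u}\le C\big(\mathcal E_{G,q}+\|\RR_{int}\|_{L^2(\Omega_T)}+\|\RR_{tb}\|+\beta\sigma\|\RR_{sb}\|_{L^6(0,T;L^2(\partial\Omega))}\big)$.
\item Under \eqref{noise}, for $0<\epsilon\le\epsilon_0$,
\[
\mathcal E_{G,q}+\mathcal E_{G,u}\le C\big(J_\epsilon(\theta,\eta)^{1/2}+\epsilon^{-2}\delta+(\gamma\epsilon)^s\|\nabla^sq\|\big).
\]
\item With $\mathcal Lf=-\Delta f+q^*f$,
\[
\mathcal E_{G,q}\le C\big(\|\mathcal L(u_\theta(T)-\varphi)\|+\|\mathcal L\RR_{tb}\|+\|\RR_{int}\|_{H^1(0,T;L^2(\Omega))}+\beta\sigma\|\partial_t\RR_{sb}\|_{H^1(0,T;L^2(\partial\Omega))}\big).
\]
\end{enumerate}
\end{lemma}

Part (c) is the residual estimate behind \eqref{old}, now with explicit dependence on the domain. It is not needed for Theorem \ref{main}.

\begin{proof}
Define $L$ and $S$ with $\bar q=q^*$ and $h=u$. Put $p=q-q^*$ and $\hat u=u_\theta-u$. Then
\[
(\partial_t+\mathcal L)\hat u=\RR_{int}+pu,\qquad\hat u|_{\partial\Omega_T}=\RR_{sb},\qquad\hat u(0)=\RR_{tb}.
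\]
Let $\psi$ be a finite combination of eigenfunctions of $L$. Green's formula reads
\begin{equation}\label{green}
\ip f{L\psi}=\ip{\mathcal Lf}\psi-\ip f{\partial_n\psi}_\partial\qquad(f\in H^1,\ \Delta f\in L^2).
\end{equation}
For $t\le T$ and $z(r)=e^{-(t-r)L}\psi$, we integrate $\frac d{dr}\ip{\hat u}z$ and obtain
\begin{equation}\label{dual}
\ip{\hat u(t)}\psi=\ip{\RR_{tb}}{z(0)}+\int_0^t\ip{\RR_{int}+pu}z\,dr-\int_0^t\ip{\RR_{sb}}{\partial_nz}_\partial\,dr .
\end{equation}

(a) The spectral theorem gives $\|\nabla e^{-rL}\psi\|\le r^{-1/2}\|\psi\|$ and $\|\Delta e^{-rL}\psi\|\le(r^{-1}+M)\|\psi\|$. So \eqref{trace} implies
\begin{equation}\label{flux}
|\ip f{\partial_ne^{-rL}\psi}_\partial|\le C\beta\sigma\,r^{-3/4}\|f\|_{L^2(\partial\Omega)}\|\psi\|,\qquad0<r\le T.
\end{equation}
Since $r^{-3/4}\in L^{6/5}(0,T)$, part (a) follows from \eqref{dual}, H\"older's inequality and the density of the functions $\psi$.

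(b) Let $\zeta$ be a unit vector in the range of $\mathcal P_\epsilon$. Use \eqref{dual} with $t=T$ and $\psi=L\zeta$. The term containing $pu$ equals $\ip{LSp}\zeta$. Expansion in eigenfunctions gives
\[
\|\psi\|\le\epsilon^{-2},\qquad\|z(0)\|\le T^{-1},\qquad\int_0^T\|z\|^2dr\le\epsilon^{-2}.
\]
Moreover $\|\nabla z\|\le\epsilon^{-1}\|z\|$ and $\|\Delta z\|\le2\epsilon^{-2}\|z\|$. By \eqref{trace}, $|\partial_nz|_\partial^2\le5\beta\epsilon^{-3}\|z\|^2$. The boundary term in \eqref{dual} is therefore at most
\[
(5T\beta\sigma\epsilon^{-5})^{1/2}\|\RR_{sb}\|_{L^2(\partial\Omega_T)}\le C\epsilon^{-3}\|\RR_{sb}\|_{L^6(\partial\Omega_T)} .
\]
Since $\|\hat u(T)\|\le\|\RR_d\|+\delta$, we conclude that
\[
\|\mathcal P_\epsilon LSp\|\le C\big(J_\epsilon(\theta,\eta)^{1/2}+\epsilon^{-2}\delta\big).
\]
Theorem \ref{stab}(b) with $f=q-q_\eta$ now bounds $\mathcal E_{G,q}$. Part (a) and $\beta\sigma\le\epsilon^{-1}$ then bound $\mathcal E_{G,u}$.

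(c) Let $z(r)=e^{-(T-r)L}\psi$, so that $\partial_rz=Lz$. Use \eqref{dual} with $t=T$ and with $L\psi$ in place of $\psi$, and integrate the boundary term by parts in time. Apply \eqref{green} to $\hat u(T)$ and to $\RR_{tb}$. The boundary terms at times $0$ and $T$ cancel, and there remains
\[
\ip{LSp}\psi=\ip{\mathcal L\hat u(T)}\psi-\ip{\mathcal L\RR_{tb}}{z(0)}-\int_0^T\ip{\RR_{int}}{\partial_rz}\,dr-\int_0^T\ip{\partial_t\RR_{sb}}{\partial_nz}_\partial\,dr .
\]
Integrate the third term by parts in time, and estimate the fourth by \eqref{flux}. The embedding $H^1(0,T)\subset C[0,T]$ then shows that $\|LSp\|$ is bounded by the right side of (c). Theorem \ref{stab}(a) finishes the proof.
\end{proof}

The second lemma produces a network of polynomial size with small residuals.

\begin{lemma}\label{approx}
Let Assumptions \ref{A1} and \ref{A2} hold, let $\tau\in(0,1)$, and let $q_\eta=\tilde q$ be the network of accuracy $\tau$ from Assumption \ref{A2}. There is $u_\theta\in\NN(K+2,(P/\tau)^c)$, with $c=c(K,\alpha)$, such that
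\[
\|\RR_{int}\|_{L^2(\Omega_T)}\le4\tau,\qquad\|\RR_{tb}\|\le4\tau,\qquad\|\RR_{sb}\|_{L^6(\partial\Omega_T)}\le4\tau .
\]
\end{lemma}

\begin{proof}
Put $Q=P/\tau$. We call a quantity \emph{moderate} if it is at most $Q^c$ with $c=c(K,\alpha)$.

\emph{Step 1. A penalized equation on $\R^{d+1}$.} Take $\tilde F,\tilde g$ of accuracy $\tau$. By (N1),
\[
A_0:=1+\sup_{\R^{d+1}}\big(|\tilde F|+|\partial_t\tilde g|+|\Delta\tilde g|+(1+M)|\tilde g|\big)
\]
is moderate. Define the number $h\in(0,1)$ by
\[
8PA_0(T+4)h^{1/16}=\tau .
\]
Then $1/h$ is moderate. Take $\tilde\rho$ of accuracy $h/4$. Let $\tilde t(t)$ be $2^K$ times the $K$-fold iterate of $\tanh$ at $t$. This network has the sign of $t$, and $|\tilde t(t)|\ge\min\{|t|,1\}$. Let $\Pi_h$ be a mollification of $\Pi$ at scale $h$, so that $0\le\Pi_h\le M$ and $|\Pi_h-\Pi|\le h$. Fix a smooth $\chi:\R\to[0,1]$ which vanishes on $(-\infty,1]$ and equals one on $[2,\infty)$. Define
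\[
V_0=h^{-3}\big(\chi(4\tilde\rho/h)+\chi(-4\tilde t/h)\big),\qquad V=\Pi_h(\tilde q)+V_0,\qquad G=\tilde F+V_0\tilde g .
\]
The functions $V\ge0$ and $G$ are smooth with bounded derivatives, and their $C^3(\R^{d+1})$ norms are moderate. We have $V_0=0$ in $\Omega_T$. We have $V_0\ge h^{-3}$ wherever $\tilde\rho\ge h/2$ or $t\le-h/2$.

Let $Y$ be Brownian motion in $\R^d$ with generator $\Delta$ and $Y_0=0$, and put $Z_r=(Y_r,-r)$. The Feynman--Kac semigroup
\[
\mathcal T_rf(z)=\E\Big[f(z+Z_r)\exp\Big(-\int_0^rV(z+Z_v)\,dv\Big)\Big],\qquad z=(x,t),
\]
satisfies $\partial_r\mathcal T_rf=-\mathcal D\mathcal T_rf=-\mathcal T_r\mathcal Df$, with $\mathcal D=\partial_t-\Delta+V$, for bounded smooth $f$ with bounded derivatives. Set
\[
U=\int_0^{T+2}\mathcal T_rG\,dr .
\]
We can write $G=\mathcal D\tilde g+G_0$, where $G_0=\tilde F-(\partial_t-\Delta+\Pi_h(\tilde q))\tilde g$ satisfies $|G_0|\le A_0$. Hence
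\begin{equation}\label{U}
\mathcal DU=G-\mathcal T_{T+2}G,\qquad U=\tilde g-\mathcal T_{T+2}\tilde g+\int_0^{T+2}\mathcal T_rG_0\,dr .
\end{equation}
In particular $|U|\le(T+4)A_0$. If $t\le T$, the time coordinate of $z+Z_r$ is at most $-1$ for $r\ge T+1$. Thus $|\mathcal T_{T+2}G|\le2A_0h^{-3}e^{-h^{-3}}\le2A_0h$ for such $t$. It follows that
\begin{equation}\label{Uint}
|(\partial_t-\Delta+\Pi(\tilde q))U-\tilde F|\le(T+6)A_0h\le\tau\qquad\text{in }\Omega_T .
\end{equation}

\emph{Step 2. Boundary and initial values.} We claim that $\mathcal T_h1\le7Ph^{1/16}$ on $\partial\Omega_T\cup(\Omega\times\{0\})$. For $t=0$ this follows from $\mathcal T_h1\le\exp(-h^{-2}/2)$. For $x\in\partial\Omega$ consider three exceptional events on the time interval $[0,h]$.
\begin{itemize}
\item The supremum of $|Y_r|^2$ exceeds $h^{3/4}$. By Doob's inequality this has probability at most $2dh^{1/4}$.
\item The time spent by $e_x\cdot Y_r$ in $(0,\infty)$ is less than $2h^{9/8}$. By L\'evy's arcsine law this has probability $\frac2\pi\arcsin\sqrt{2h^{1/8}}\le\sqrt2\,h^{1/16}$.
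\item The time spent by $e_x\cdot Y_r$ in $(0,2Ph^{3/4})$ exceeds $h^{9/8}$. The mean of that time is at most $2Ph^{3/4}\int_0^h(4\pi r)^{-1/2}dr\le2Ph^{5/4}$. So this event has probability at most $2Ph^{1/8}$.
\end{itemize}
Outside these events, $e_x\cdot Y_r\ge2Ph^{3/4}$ on a set of times of measure at least $h^{9/8}$. At such times
\[
\tilde\rho(x+Y_r)\ge e_x\cdot Y_r-P|Y_r|^2-h/4\ge h/2 .
\]
Consequently
\[
\mathcal T_h1\le2dh^{1/4}+\sqrt2\,h^{1/16}+2Ph^{1/8}+\exp(-h^{-15/8})\le7Ph^{1/16},
\]
as claimed. Since $\mathcal T_r1$ is nonincreasing in $r$, \eqref{U} gives
\begin{equation}\label{Ubd}
|U-\tilde g|\le A_0\big(h+(T+3)\mathcal T_h1\big)\le\tau\qquad\text{on }\partial\Omega_T\cup(\Omega\times\{0\}).
\end{equation}

\emph{Step 3. Sampling.} Let $\varsigma$ be uniform on $(0,T+2)$ and independent of $Y$. For an integer $m$ define the random function
\[
\Psi(z)=(T+2)\,G(z+Z_\varsigma)\,e^{-I(z)},\qquad I(z)=\frac\varsigma m\sum_{j=1}^mV(z+Z_{j\varsigma/m}).
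\]
Since $I\ge0$, the $C^2$ norm of $\Psi$ has a moderate bound independent of $m$ and of the sample. If $I(z)$ is replaced by $\int_0^\varsigma V(z+Z_v)\,dv$, the expectation of $\Psi$ becomes $U$. We have $\E|Z_r-Z_{r'}|\le\sqrt{2d|r-r'|}+|r-r'|$, and $\|V\|_{C^3}$ is moderate. So the expected $C^2$ distance between the sum and the integral is at most $Q^cm^{-1/2}$. Both are nonnegative and have moderate $C^2$ norms. Hence $\|\E\Psi-U\|_{C^2}\le Q^cm^{-1/2}$.

Let $\bar\Psi$ be the average of $m$ independent copies of $\Psi$, and let $w=\bar\Psi-U$. At each point, each derivative of $w$ of order at most two has second moment at most $Q^c/m$. Since $|w|\le Q^c$, also $\E|w(z)|^6\le Q^c/m$. By Fubini's theorem,
\[
\E\Big[\|(\partial_t-\Delta+\Pi(\tilde q))w\|_{L^2(\Omega_T)}^2+\|w(\cdot,0)\|^2+\|w\|_{L^6(\partial\Omega_T)}^6\Big]\le Q^c/m .
\]
Choose a moderate $m$ for which this is at most $\tau^6/3$. The sum of the lengths of the $m^2$ shifts occurring in $\bar\Psi$ has moderate expectation. By Markov's inequality there is a realization in which all shifts are moderate and each of the three norms of $w$ is at most $\tau$. We fix it.

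\emph{Step 4. Conversion into a network.} Both $G$ and $V$ have the form $\Phi(\tilde q,\tilde F,\tilde g,\tilde\rho,\tilde t)$, where $\Phi$ satisfies the hypothesis of Lemma \ref{compose} with a moderate $A$. For any fixed $c'$ they are therefore within $Q^{-c'}$, in $C^2(\R^{d+1})$, of networks with $K+1$ hidden layers and moderate size. Substitute these networks into $\bar\Psi$. By (N2), each factor $G(\cdot+Z_\varsigma)$ and each sum $I$ becomes such a network. For large $c'$ the new sums are at least $-1$.

Apply Lemma \ref{compose}(b) once more, with $\Phi(y_1,y_2)=y_1e^{-y_2}\chi(y_2+3)$, which equals $y_1e^{-y_2}$ for $y_2\ge-1$. Then average by (N2). All errors are amplified by moderate factors that do not depend on $c'$. Taking $c'$ large, we obtain $u_\theta\in\NN(K+2,Q^c)$ whose partial derivatives of order at most two differ from those of $\bar\Psi$ by at most $\tau/(1+d+M)$.

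Each residual is now a sum of four terms of norm at most $\tau$. They come from $u_\theta-\bar\Psi$, from $w$, from \eqref{Uint} or \eqref{Ubd}, and from Assumption \ref{A2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Put $\tau=\epsilon\delta$. By \eqref{eps} and the choice of $P$, we have $P/\tau\le(P/\delta)^{c(s)}$. So if the exponent $c$ in the theorem is large, then $W\ge P/\tau$, and the pair of networks from Lemma \ref{approx} is admissible. Call its parameters $(\tilde\theta,\tilde\eta)$.

\emph{The comparison pair.} Since $0\le q\le M$, both $\|q-\Pi(\tilde q)\|$ and $\|\tilde q-\Pi(\tilde q)\|$ are at most $\tau$. By Lemma \ref{residual}(a), the data residual of this pair has norm at most $\delta+C\beta\sigma\tau\le C\delta$. Since $\epsilon^{-6}\tau^2=\epsilon^{-4}\delta^2$, we get
\begin{equation}\label{comp}
J_\epsilon(\tilde\theta,\tilde\eta)\le C\big(\epsilon^{-4}\delta^2+(\gamma\epsilon)^{2s}B^2\big).
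\end{equation}

\emph{The sampling error.} By (N1), the six integrands in $J_\epsilon^N$ are bounded by $W^{c_1}$ and are $W^{c_1}$-Lipschitz in $(\theta,\eta)$. There are at most $W^{c_1}$ parameters. Here and below $c_1,c_2$ depend only on $s$ and $K$. Cover the parameter set by a net of mesh $\tau^6W^{-c_1}/4$, and apply Hoeffding's inequality with deviation $\tau^6/2$ at each point of the net. Since $1/\tau\le W$, we find that outside an event of probability
\[
12\exp\big(W^{c_2}-NW^{-c_2}\big)
\]
all six sample means are within $\tau^6$ of their expectations, for all parameters at once. For large $c$ this probability is at most $\varpi$.

The expectation of the data integrand is $\|\RR_d\|^2+\E\xi_1^2$. All weights in \eqref{loss} are at most $\epsilon^{-6}$, and $|a^{1/3}-a'^{1/3}|\le|a-a'|^{1/3}$ for $a,a'\ge0$. On the good event, therefore,
\[
\sup_{\theta,\eta}\big|J^N_\epsilon(\theta,\eta)-J_\epsilon(\theta,\eta)-\epsilon^{-4}\E\xi_1^2\big|\le6\epsilon^{-6}\tau^2=6\epsilon^{-4}\delta^2 .
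\]

\emph{Conclusion.} Since $J^N_\epsilon(\theta,\eta)\le J^N_\epsilon(\tilde\theta,\tilde\eta)+\mathcal E_T^2$, it follows that
\[
J_\epsilon(\theta,\eta)\le\mathcal E_T^2+J_\epsilon(\tilde\theta,\tilde\eta)+12\epsilon^{-4}\delta^2 .
\]
By \eqref{comp} and Lemma \ref{residual}(b),
\[
\mathcal E_{G,q}+\mathcal E_{G,u}\le C\big(\mathcal E_T+\epsilon^{-2}\delta+(\gamma\epsilon)^sB\big).
\]
Finally, the choice \eqref{eps} gives
\begin{equation}\label{balance}
\epsilon^{-2}\delta+(\gamma\epsilon)^sB\le2B^{\frac2{s+2}}(\gamma^2\delta)^{\frac s{s+2}}+C_0^2\sigma^2\gamma^2\delta .
\end{equation}
This proves \eqref{mainest}.
\end{proof}

\begin{remark}
If the noise is purely random, so that $\varphi^\delta=\varphi$, then $\delta$ can be chosen freely. The error of the minimizers then decays like a negative power of $N$, with an exponent that depends only on $s,K,\alpha$. The variance of the noise need not be small.
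\end{remark}

\section{Examples and optimality.}\label{sec_opt}
\subsection{Examples.}\label{sec_ex}

\paragraph{Example 1 (ball and cube):}
For the unit ball take $\rho=(|x|^2-1)/2$ and $e_x=x$. For the cube $(-\frac12,\frac12)^d$ take $\rho=\sum_i(|x_i|-\frac12)_+$, and let $e_x$ be the outer normal of a face containing $x$. In both cases $\rho$ is a sum of $d$ functions of one variable. Mollification, Lemma \ref{compose}(a) and (N2) give the networks $\tilde\rho$ with $K=1$ and an absolute exponent $\alpha$.

\paragraph{Example 2 (Barron classes):}
Let $\Omega$ be one of these two domains, and suppose that
\[
q(x)=\int\cos(\omega\cdot x+\phi)\,\nu(d\omega,d\phi),\qquad\int d|\nu|\le P,\quad\int|\omega|^s\,d|\nu|\le B .
\]
Suppose that $F$, and a common extension of $b$ and $u_0$, have such representations in $(x,t)$ with $\int(1+|\omega|)\,d|\nu|\le P$. Then the networks in Assumption \ref{A2} exist with $K=1$ and $\alpha=\alpha(s)$, by the sampling argument of \cite{Barron}.

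Indeed, discarding the frequencies $|\omega|>4P/\tau$ changes $q$ by at most $\tau/4$ and preserves the bound $|\nabla^sq|\le B$. What remains is the expectation of a random cosine whose derivatives up to order $s$ are bounded by $(P/\tau)^{c(s)}$. As in Step 3 of Lemma \ref{approx}, an average of $(P/\tau)^{c(s)}$ samples approximates it to accuracy $\tau/4$ in $H^s(\Omega)$. Lemma \ref{compose}(a) replaces each cosine by a network. The inputs are treated in the same way.

Thus, if $H$ and these Barron norms grow at most polynomially in $d$, Theorem \ref{main} requires only $W$ and $N$ polynomial in $d$ and $1/\delta$.

\paragraph{Example 3 (fixed dimension):}
Let $\Omega$ be any bounded convex or $C^2$ domain, and let $\rho$ be its signed distance function, positive outside. An exterior ball of radius $r$ at $x$ gives $\rho(x+y)\ge r-|y-re_x|\ge e_x\cdot y-|y|^2/(2r)$. Let $q\in H^s(\Omega)$, and let $F$ and a common extension of $b,u_0$ be H\"older continuous. Extend these functions, mollify them, and apply Lemma \ref{compose}(a) in $d$ or $d+1$ variables. This yields the networks of Assumption \ref{A2} with $K=1$ and with $B$ a multiple of $1+\|q\|_{H^s(\Omega)}$. The exponent $\alpha$ now depends on $d$ and on the H\"older exponent. So in a fixed dimension the rate $\delta^{s/(s+2)}$ requires no structure of $q$ beyond $q\in\mathcal A\cap H^s(\Omega)$.

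\subsection{The lower bound.}

Let $\Omega$ be the unit ball of $\R^d$, and take
\begin{equation}\label{model}
T=1,\qquad M=2,\qquad u_0=1,\qquad b=e^t,\qquad F=2e^t .
\end{equation}
These inputs satisfy \cite[Assumption 1]{ZZ}. For every $q\in\mathcal A$ the maximum principle gives $1\le u\le2e^t$. With $L=-\Delta_D+q$ we have $u=e^t+\int_0^te^{t-r}e^{-rL}(1-q)\,dr$. Hence $u_t=u+e^{-tL}(1-q)$ takes values in $[0,2e+1]$, and the equation gives $|\Delta\varphi|\le4e+1$. So Assumption \ref{A1} holds with $H=12$ and $\mu=0$ in every dimension.

Define the best possible worst-case error by
\[
\mathfrak e(d,B,\delta)=\inf_{\mathcal M}\ \sup\big\{\|\mathcal M(\varphi^\delta)-q\|:\ q\in\mathcal A,\ \|\nabla^sq\|\le B,\ \|\varphi^\delta-u[q](1)\|\le\delta\big\},
\]
where $\mathcal M$ ranges over all maps from $L^2(\Omega)$ to itself.

\begin{theorem}\label{lower}
For the problem \eqref{model} and all $d\ge1$, $B\ge1$ and $\delta\in(0,1)$,
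\[
\mathfrak e(d,B,\delta)\asymp\min\big\{1,\ B^{\frac2{s+2}}\delta^{\frac s{s+2}}+d^2\delta\big\},
\]
with implied constants depending only on $s$.
\end{theorem}

\begin{proof}
For the upper bound, select any $q'\in\mathcal A$ with $\|\nabla^sq'\|\le B$ and $\|u[q'](1)-\varphi^\delta\|\le\delta$. Apply Lemma \ref{residual}(b) to the pair $(u[q'],q')$, and use \eqref{balance} with $\gamma=1$ and $\sigma=d$. Also $\|q'-q\|\le2$.

For the lower bound, note that $u[1]=e^t$. Let $q_1=1+p$ with $|p|\le1$. The function $y=e^{-t}u[q_1]-1$ has zero initial and boundary values, and
\[
(\partial_t-\Delta+1+q_1)y=-p .
\]
If $\|\nabla^sp\|\le B$ and $e\|y(1)\|\le\delta$, then the constant datum $\varphi^\delta=e$ is compatible with both $1$ and $q_1$. In that case $\mathfrak e\ge\|p\|/2$. We make two choices of $p$.

First let $p=a\cos(kx_1+\phi)$, where
\[
k=(6B/\delta)^{\frac1{s+2}},\qquad a=\min\big\{1,\ B^{\frac2{s+2}}(\delta/6)^{\frac s{s+2}}\big\}.
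\]
Choose $\phi\in\{0,\pi/2\}$ so that $\|p\|\ge a/\sqrt2$. We have $\|\nabla^sp\|\le ak^s\le B$ and
\[
(\partial_t-\Delta+1+q_1)(y+k^{-2}p)=(1+q_1)k^{-2}p .
\]
Comparison with the constants $\pm ak^{-2}$ gives $|y+k^{-2}p|\le ak^{-2}$. Hence $e|y|\le2eak^{-2}\le\delta$, and $\mathfrak e\ge a/(2\sqrt2)$.

Next let $p$ be the constant $a'=\min\{1,d^2\delta/4\}$. Comparison gives $|y|\le a'(1-|x|^2)/(2d)$. Moreover
\[
\|1-|x|^2\|^2=1-\frac{2d}{d+2}+\frac d{d+4}=\frac8{(d+2)(d+4)} .
\]
Thus $e\|y(1)\|\le\sqrt2\,e\,a'/d^2\le\delta$, and $\mathfrak e\ge a'/2$. The two lower bounds together prove the theorem.
\end{proof}

The potentials used in this proof belong to the class of Example 2. So \eqref{new} cannot be improved under Assumption \ref{A2} either. The first pair is indistinguishable even in the maximum norm, so the exponent $s/(s+2)$ is optimal for the noise model of \cite{ZZ} as well.

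\section{Concluding remarks.}

We have replaced the a posteriori bound \eqref{old} by an a priori estimate for empirical minimizers, with the optimal exponent in the noise level and explicit dependence on the dimension. Under Assumption \ref{A2} the required network size and sample size are polynomial, and on the ball the error bound is optimal uniformly in $d$.

Three questions remain open. The exponent $c$ in Theorem \ref{main} is independent of $d$ but large, and we have not tried to find its best value. The powers of $d$ obtained for the cube are not claimed to be sharp. Finally, the optimization enters \eqref{mainest} only through $\mathcal E_T$, and we do not prove that a training algorithm makes this quantity small in polynomial time.

\end{document}
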